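# Sub-Gaussian Estimation for General Functions of Heavy-Tailed Random Variables from a Few Spare Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

A function of $n$ independent heavy-tailed variables is in general heavy-tailed itself. For sums, robust estimators remove the heavy tail. We show that this can be done for every function. If the one-coordinate conditional variances of $f$ are at most $\sigma^2$, then $\mathbb Ef$ can be estimated within $C\sigma\sqrt{n\log(1/\delta)}$, with probability $1-\delta$, from $n+O(\log(1/\delta)\log^2 n)$ i.i.d. observations. The estimator only compares values of $f$ on subsamples, and it also handles infinite variance and infinite mean. Spare observations are indispensable: with exactly $n$ observations, the worst-case error of every estimator is at least of order $\sigma/\sqrt\delta$. Under a conditional moment of order above two, $\Theta(\log(1/\delta)/\log n)$ spare observations are necessary and sufficient over a wide range of $\delta$. We also obtain the sharp Gaussian constant and determine, up to a constant in the exponent, how many evaluations of $f$ are needed. Applications include vector valued statistics, U-statistics of large order, and stable learning algorithms.

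## 1. Introduction

High-probability guarantees in statistics and learning theory often rest on the bounded difference inequality (McDiarmid, 1998). It gives a Gaussian tail for any function of independent variables on which each argument has a bounded effect. No additive structure is required.

The boundedness assumption has been relaxed in several steps. Kontorovich (2014) and Maurer & Pontil (2021) treat sub-Gaussian and sub-exponential conditional versions of the function. Li & Liu (2024a;b) consider heavy-tailed conditional versions with finite variance and ask about infinite variance. Lei et al. (2026) give polynomial bounds under a conditional moment of order $\alpha\in(1,2)$. Eshima et al. (2026) obtain an exponential upper tail under such a moment when the function is bounded above.

Without boundedness or light tails, these bounds contain a heavy-tailed term. The term is unavoidable, since a single large observation can move a sum (Nagaev, 1979). Under polynomial tails, the deviation at confidence $1-\delta$ therefore grows like a power of $1/\delta$, whereas applications call for $\sqrt{\log(1/\delta)}$.

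For sums, the remedy is to change the estimator. Finite variance then suffices for Gaussian deviations (Nemirovski & Yudin, 1983; Catoni, 2012; Devroye et al., 2016; Lugosi & Mendelson, 2019; 2021). The same holds for U-statistics whose order is small compared with the sample size (Joly & Lugosi, 2016; Minsker & Wei, 2020). A general function of $n$ variables, however, has no summands to trim and need not be defined on small blocks. An observation may also be harmless in one subsample and ruinous in another. The generic method is to take the median of independent repetitions, which needs about $n\log(1/\delta)$ observations.

This paper replaces that multiplicative cost by an additive one, using only assumptions on the conditional versions. The idea is to fill the arguments of $f$ one at a time and to trim, at each step, over the observations that remain. This raises the heavy-tailed term of the usual truncation argument to a high power, at a price that does not involve the total number of subsamples.

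Evaluating an arbitrary function on overlapping subsamples also appears in differential privacy (Linder et al., 2025; Steinke & Steinke, 2025). The latter work has a similar trade-off between data and evaluations. Its guarantee presupposes that $f$ is already accurate with very high probability, which is the property that fails here.

Section 2 defines the estimator. Section 3.1 gives a general inequality and the main theorem, Section 3.2 specializes them to concrete tails, Section 3.3 gives refinements, and Section 3.4 gives lower bounds. Section 4 contains applications and Section 5 concludes. The proofs are in the Appendix.

## 2. Preliminaries

Let $P$ be an unknown law on a measurable space $\mathcal X$, and let $f:\mathcal X^n\to\mathbb R$ be measurable. Let $X,X'$ be independent with law $P^n$. We write $\mathbb Ef$ for $\mathbb Ef(X)$ and $\operatorname{Med}f$ for any median of $f(X)$.

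The data are $Z=(Z_1,\dots,Z_N)\sim P^N$, where $N=n+m$. We call $m$ the number of *spare observations*. Throughout,
$$0<\delta\le 1/2,\qquad L=\log(2/\delta)>1 .$$
The letters $c,C$ denote positive absolute constants, and a subscript indicates dependence on a parameter.

**Definition 2.1.** For $x\in\mathcal X^n$ and $j\le n$, put
$$D_jf(x)=f(x_1,\dots,x_{j-1},X_j,x_{j+1},\dots,x_n)-f(x_1,\dots,x_{j-1},X_j',x_{j+1},\dots,x_n).$$
When this is integrable, $f_j(X)(x)=\mathbb E[D_jf(x)\mid X_j]$ is the centered conditional version of Maurer & Pontil (2021). For $\alpha>1$, let
$$\sigma_\alpha(f)=\sup_{j,x}\|f_j(X)(x)\|_\alpha ,$$
with value $\infty$ if some $D_jf(x)$ is not integrable.

For $a\in\mathbb R^r$ and an integer $0\le k<r/2$, let $T_k(a)$ be the average of the entries left after deleting the $k$ largest and the $k$ smallest. Let $\mathcal I_j$ be the set of ordered $j$-tuples of distinct indices in $\{1,\dots,N\}$, and write $Z_I$ for the corresponding tuple of observations. Each $I\in\mathcal I_{j-1}$ has
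$$r_j=N-j+1$$
*children* $(I,i)$, one for each $i\notin I$.

**Definition 2.2.** Fix integers $0\le k_j<r_j/2$ for $j=1,\dots,n$. Given $\mathcal G\subseteq\mathcal I_n$, set $F=\mathbb 1_{\mathcal G}$ on $\mathcal I_n$, and recursively
$$F(I)=T_{k_j}\big((F(I,i))_{i\notin I}\big),\qquad I\in\mathcal I_{j-1}.$$
The *vote* for $\mathcal G$ is $V(\mathcal G)=F(\varnothing)$. The *trimmed median* of $f$ is
$$\hat f=\min\big\{t:\ V(\{I\in\mathcal I_n:f(Z_I)\le t\})\ge 1/2\big\}.$$

If all $k_j=0$, this is the ordinary median of $f$ over all subsamples. In every case it is one of the values $f(Z_I)$, selected using their order alone.

## 3. Results

### 3.1. Main Results

We begin with a general inequality. Put
$$\rho_j=\prod_{i\le j}\frac{r_i}{r_i-2k_i}.$$

**Theorem 3.1.** *For $j=1,\dots,n$, let $A_j,E_j\subseteq\mathcal X^j$ be measurable sets such that*
$$\mathbb P\big((x_1,\dots,x_{j-1},X_j)\in A_j\big)\le\pi_j\quad\text{for all }x .$$
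*Suppose that $f(x)\in[a,b]$ whenever $(x_1,\dots,x_j)\notin A_j\cup E_j$ for all $j$. Then*
$$\mathbb P\big(\hat f\notin[a,b]\big)\le 2\sum_{j=1}^n\rho_j\left(\frac1{r_j}\,\frac{(r_j\pi_j)^{k_j+1}}{(k_j+1)!}+P^j(E_j)\right).$$

*Remarks.*

(1) In applications, $A_j$ says that the $j$-th martingale increment is large, and $E_j$ says that small increments have added up to a large value. Without trimming, the first terms sum to $\sum_j\pi_j$. This corresponds to the term $n\exp(-h(t))$ of Li & Liu (2024a).

(2) Trimming at level $k$ essentially raises that term to the power $k+1$. The price is the factor $\rho_j$, which is at most $e^{4k}$ when $m=n$ and $k\le n/4$.

The main theorem makes no moment assumption. Let
$$\psi(u)=\min\{Lu^2,\ u,\ 1\},\qquad u\ge0 .$$

**Theorem 3.2.** *There is an absolute constant $c>0$ with the following property. Let $L\le cn$, and take*
$$m=\lceil160L\log^2(n/L)\rceil,\qquad k_j=\lceil L\rceil\big(1+\lfloor\log(N/r_j)\rfloor\big)^2 .$$
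*Then $m\le n$. For every $f$, every $P$ and every $t>0$ such that*
$$n\sup_{j,x}\mathbb E\,\psi\big(|D_jf(x)|/t\big)\le c,\tag{1}$$
*we have*
$$\mathbb P\big(|\hat f-\operatorname{Med}f|>t\big)\le\delta .$$

*Remarks.*

(1) The tuning depends only on $n$ and $\delta$. Neither the scale nor the type of tail has to be known.

(2) The trimming level increases as the pool of unused observations shrinks. This is what allows $m$ to be so small.

(3) The conclusion concerns $\hat f$. It is false for $f(X)$ itself, even for sums. Unlike the concentration inequalities cited above, it requires identically distributed arguments.

### 3.2. Heavy-tailed Distributions

**Corollary 3.3.** *Let $L$ and $\hat f$ be as in Theorem 3.2.*

*(i) If $1<\alpha\le2$ and $\sigma_\alpha(f)\le\sigma$, then with probability at least $1-\delta$,*
$$|\hat f-\mathbb Ef|\le C\sigma n^{1/\alpha}L^{1-1/\alpha}.$$
*In particular, bounded conditional variances give the radius $C\sigma\sqrt{nL}$.*

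*(ii) Suppose that $\mathbb P(|D_jf(x)|>y)\le(\sigma/y)^\alpha$ for all $j$, $x$ and $y>0$. Then $|\hat f-\operatorname{Med}f|\le C_\alpha\sigma R$ with probability at least $1-\delta$, where $R$ is given below.*

| Tail index | $R$ |
|---|---|
| $\alpha>2$ | $\sqrt{nL}$ |
| $\alpha=2$ | $\sqrt{nL\log(n/L)}$ |
| $1<\alpha<2$ | $n^{1/\alpha}L^{1-1/\alpha}$ |
| $\alpha=1$ | $n\log(eL)$ |
| $0<\alpha<1$ | $n^{1/\alpha}$ |

*Remarks.*

(1) The sub-exponential, sub-Weibull and polynomial hypotheses of Li & Liu (2024a) all imply $\sigma_2(f)<\infty$. In each case the estimator has a purely Gaussian radius, down to $\delta=e^{-cn}$.

(2) The rates in (i) are optimal already for sums (Devroye et al., 2016).

### 3.3. Refined Results

A conditional moment of order above two reduces the number of spare observations further. For $\delta=n^{-a}$ with $a\ge1$, only $O_\alpha(a)$ are needed.

**Theorem 3.4.** *Let $\alpha>2$, $\delta\le1/n$ and $L\le c_\alpha n$. There are trimming levels and an integer*
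$$m\le C_\alpha L/\log(n/L),$$
*depending only on $\alpha,n,\delta$, such that $\sigma_\alpha(f)\le\sigma$ implies*
$$\mathbb P\big(|\hat f-\mathbb Ef|>C_\alpha\sigma\sqrt{nL}\big)\le\delta .$$

The constants so far are large and have not been optimized. With a small proportion of spare observations, the Gaussian constant is attained.

**Theorem 3.5.** *Let $0<\varepsilon\le1/2$, and let $\omega(y)\to0$ as $y\to\infty$. There is $K=K(\varepsilon,\omega)$ with the following property. Suppose that $K\le L\le n/K$, that $\sigma_2(f)\le\sigma$, and that*
$$\sup_{j,x}\mathbb E\big(f_j(X)(x)^2/\sigma^2-y\big)_+\le\omega(y)\qquad(y>0).$$
*With $m=\lceil\varepsilon n\rceil$ and $k_j=\lceil\varepsilon^2L\rceil$, we have*
$$\mathbb P\big(|\hat f-\mathbb Ef|>(1+6\varepsilon)\sigma\sqrt{2nL}\big)\le\delta .$$

The extra hypothesis holds if the variables $|f_j(X)(x)|/\sigma$ are stochastically dominated by one square-integrable variable. The constant $\sqrt2$ is optimal even for Gaussian sums (Catoni, 2012).

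The trimmed median evaluates $f$ on every subsample. With a constant factor more data, a randomized variant needs a number of evaluations that does not grow with $n$. It also works under a weaker hypothesis than finite conditional variance.

Call $f$ *$(w,\gamma)$-narrow* if the following holds for every $J\subseteq\{1,\dots,n\}$. With probability at least $1-\gamma$, the conditional law of $f(X)$ given $X_J$ puts mass at least $0.99$ on some closed interval of length $2w$.

The *tree median* $\tilde f$ with block length $b$ is computed as follows.

1. Regard $f$ as a function of $\ell=\lceil n/b\rceil$ slots of length $b$, ignoring surplus entries. Split the data into $\lfloor N/b\rfloor$ blocks of length $b$.
2. Grow a ternary tree of depth $\ell$ from the empty assignment. Each child independently extends its parent by placing a uniformly chosen unused block in a uniformly chosen empty slot.
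3. Evaluate $f$ at the leaves, and give each internal node the median of its three children.
4. Return the median of the roots of $2\lceil L\rceil+1$ independently grown trees.

Recursive medians go back to Tukey and to Rousseeuw & Bassett (1990). Hanneke (2016) uses a three-way recursion over overlapping subsamples in PAC learning.

**Theorem 3.6.** *Let $N\ge4000\max\{n,L\}$ and $b=\min\{n,\lfloor N/(3000L)\rfloor\}$. Then $\ell\le1+6000nL/N$, and the tree median uses $Q=(2\lceil L\rceil+1)3^\ell$ evaluations. If $f$ is $(w,\gamma)$-narrow, then*
$$\mathbb P\big(|\tilde f-\operatorname{Med}f|>42w\sqrt\ell\big)\le\delta+Q\gamma .$$

*Remarks.*

(1) We always have $Q\le C\delta^{-2}$, whatever the value of $n$.

(2) By the Efron–Stein and Chebyshev inequalities, $f$ is $(10\sigma_2(f)\sqrt n,0)$-narrow. For $N$ of order $n$, the radius is again $C\sigma_2(f)\sqrt{nL}$.

(3) Allowing $\gamma>0$ removes the supremum over the frozen arguments.

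### 3.4. Lower Bounds

The first bound applies to all estimators, including those that know $f$ completely.

**Theorem 3.7.** *Let $n\ge2$, $m\ge0$, $\alpha\ge2$, $\sigma>0$ and $\delta\le4^{-(m+2)}$. There are a finite set $\mathcal X$ and a function $f$ with the following property. For every possibly randomized estimator $\hat\theta(Z)$, some $P$ satisfies $\sigma_\alpha(f)\le\sigma$ and*
$$\mathbb P\Big(|\hat\theta-\mathbb Ef|\ge\frac\sigma5\,(4\delta)^{-1/(\alpha(m+1))}\Big)>\delta .$$
*The same holds with $\operatorname{Med}f$ in place of $\mathbb Ef$.*

*Remarks.*

(1) For $m=0$ and $\alpha=2$, the error is at least $\sigma/(10\sqrt\delta)$. Here general functions differ from sums, which need no spare observations.

(2) If $L\le n$, a radius $K\sigma\sqrt{nL}$ with $K\ge1$ forces
$$m+1\ge\frac{\log(1/(4\delta))}{\alpha\log(5Kn)} .$$
Together with Theorem 3.4, this shows that for $\alpha>2$, large $n$ and $e^{-\sqrt n}\le\delta\le n^{-4\alpha}$, the optimal number of spare observations is $\Theta_\alpha(\log(1/\delta)/\log n)$.

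The second bound applies to *black-box* procedures. These are randomized procedures that see the data only through values $f(Z_I)$, for adaptively chosen $I\in\mathcal I_n$. Both of our estimators are of this kind.

**Theorem 3.8.** *For every $K\ge1$ there is $c_K>0$ with the following property. Let $\sigma>0$, $L\le N$ and $u=nL/N\ge1/c_K$. Suppose that a black-box procedure makes at most $Q$ evaluations and satisfies*
$$\mathbb P\big(|\hat\theta-\mathbb Ef|>K\sigma\sqrt{nu}\big)\le\delta$$
*whenever $\sigma_2(f)\le\sigma$. Then $Q\ge e^{c_Ku}$ and $m\ge c_Ku$.*

Thus the exponent in Theorem 3.6 has the right order. Under finite variance, the value of $m$ in Theorem 3.2 is optimal among black-box procedures up to the factor $\log^2(n/L)$.

## 4. Applications

### 4.1. Vector Valued Statistics

**Theorem 4.1.** *Let $f:\mathcal X^n\to\mathbb R^d$ and $L\le n/8$. Suppose that, whenever any subset of the arguments is frozen at any values, the covariance matrix of $f$ has trace at most $S^2$ and largest eigenvalue at most $v^2$. There is an estimator $\hat\theta$, based on $4n$ observations and not depending on $S$ or $v$, such that with probability at least $1-\delta$,*
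$$\|\hat\theta-\mathbb Ef\|_2\le C\big(S+v\sqrt L\big).$$

For the sample mean, this is the rate of Lugosi & Mendelson (2019). For general $f$, it suffices that the covariance of every $f_j(X)(x)$ has trace at most $S^2/n$ and largest eigenvalue at most $v^2/n$.

### 4.2. U-statistics of Large Order

**Corollary 4.2.** *Let $h$ be a kernel of order $p$ with $\sigma_\alpha(h)\le\sigma$ for some $\alpha\in(1,2]$. If $N\ge2p$ and $L\le cN$, then $\mathbb Eh$ can be estimated from $N$ observations within $Cp\sigma(L/N)^{1-1/\alpha}$, with probability at least $1-\delta$.*

The estimator of Joly & Lugosi (2016) requires $N\ge64p\log(1/\delta)$. It assumes only unconditional moments and also exploits degeneracy. Conditional moments allow the order and $\log(1/\delta)$ to be proportional to $N$ at the same time.

### 4.3. Algorithmic Stability

Let $\mathcal A:\mathcal X^n\to\mathcal H$ be a learning algorithm, and let $\mathcal R(h)$ be the expected loss of $h\in\mathcal H$. Suppose that the loss of every $h$ has variance at most $s^2$. We assume stability only in mean square, in the form $\sigma_2(\mathcal R\circ\mathcal A)\le\beta$.

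**Theorem 4.3.** *Let $L\le cn$. Using $Cn$ observations and at most $C\delta^{-2}$ runs of $\mathcal A$, one can select an output $\hat h$ of $\mathcal A$ such that, with probability at least $1-2\delta$,*
$$\mathcal R(\hat h)\le\mathbb E\,\mathcal R(\mathcal A(X))+C(n\beta+s)\sqrt{L/n}.$$

The term in $\beta$ has the order that McDiarmid's inequality gives for a uniformly stable algorithm (Bousquet & Elisseeff, 2002). No boundedness or convexity is needed here. Boosting the confidence on disjoint samples (Shalev-Shwartz et al., 2010) would train each run on only about $n/L$ observations.

## 5. Conclusion

Assumptions on the conditional versions of a function suffice to estimate its center at the optimal rates known for sums. A small number of spare observations makes this possible, and without them it is impossible.

The optimal number of spare observations is determined here under conditional moments of order above two. Under finite variance alone, our upper and lower bounds differ by logarithmic factors, and we do not know whether $O(\log(1/\delta))$ spare observations suffice.

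## A. Proofs of Section 3

### A.1. Tools

The map $T_k$ is monotone and satisfies $T_k(1-a)=1-T_k(a)$. Hence $V$ is monotone and $V(\mathcal G)+V(\mathcal G^c)=1$. It follows that
$$V(\mathcal G)>\tfrac12\quad\Longrightarrow\quad\min_{I\in\mathcal G}f(Z_I)\le\hat f\le\max_{I\in\mathcal G}f(Z_I).\tag{2}$$

The key estimate is deterministic.

**Lemma A.1.** *Mark any collection of nonempty tuples. Call a tuple clean if none of its initial segments, itself included, is marked. Let $\mathcal G$ be the set of clean $n$-tuples, and let $M(I)$ be the number of marked children of $I$. Then*
$$1-V(\mathcal G)\le\sum_{j=1}^n\frac{\rho_j}{r_j}\operatorname*{avg}_{I\in\mathcal I_{j-1}}(M(I)-k_j)_+ .$$

*Proof.* Let $F$ be as in Definition 2.2. The function $1-F$ takes values in $[0,1]$ and obeys the same recursion. Put $u(I)=1-F(I)$ if $I$ is clean, and $u(I)=0$ otherwise.

Let $I\in\mathcal I_{j-1}$ be clean. The sum of the $r_j-k_j$ smallest values of $1-F$ among its children is at most the sum left after deleting any $\min\{M(I),k_j\}$ marked children. Each remaining marked child contributes at most $1$, and each unmarked child is clean. Therefore
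$$(r_j-2k_j)\,u(I)\le(M(I)-k_j)_++\sum_{i\notin I}u(I,i).$$
This holds trivially when $I$ is not clean. Writing $\bar u_j$ for the average of $u$ over $\mathcal I_j$, we get
$$\bar u_{j-1}\le\frac{r_j}{r_j-2k_j}\Big(\bar u_j+\frac1{r_j}\operatorname*{avg}_{I\in\mathcal I_{j-1}}(M(I)-k_j)_+\Big).$$
Iterate, using $\bar u_n=0$ and $\bar u_0=1-V(\mathcal G)$. ∎

Let $g:\mathcal X^n\to\mathbb R$ be integrable whenever any of its arguments are frozen. Define
$$G_j(x_1,\dots,x_j)=\mathbb Eg(x_1,\dots,x_j,X_{j+1},\dots,X_n),\qquad d_j=G_j-G_{j-1}.$$
Then $g-\mathbb Eg=\sum_jd_j$ pointwise. We write $\mathbb E_j$ and $\mathbb P_j$ for integration over $X_j$, with the earlier arguments fixed at arbitrary values.

Let $H(u)=u^2$ for $|u|\le1$, and $H(u)=2|u|-1$ otherwise. This function is convex. It satisfies $H(u)\le\min\{u^2,2|u|\}$, and $H(au)\le a^2H(u)$ for $a\ge1$.

**Lemma A.2.** *(i) For every nonnegative convex $\varphi$,*
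$$\mathbb E_j\varphi(d_j)\le\sup_x\mathbb E\varphi(g_j(X)(x))\le\sup_x\mathbb E\varphi(D_jg(x)).$$

*(ii) Let $\beta>0$, and suppose that $\mathbb E_jH(\beta d_j)\le\pi$ for all $j\in J$. Then $\mathbb P_j(\beta|d_j|>1)\le\pi$ for $j\in J$, and*
$$\mathbb P\Big(\Big|\sum_{j\in J}d_j\Big|>t,\ \max_{j\in J}\beta|d_j|\le1\Big)\le2e^{|J|\pi-\beta t}.$$

*Proof.* The increment $d_j$ is the average of $g_j(X)(x)$ over $x_{j+1},\dots,x_n$, so (i) is Jensen's inequality.

For (ii), note that $\mathbb 1\{|u|>1\}\le H(u)$ and $e^u\mathbb 1\{|u|\le1\}\le1+u+H(u)$ for all $u$. Since $\mathbb E_jd_j=0$,
$$\mathbb E_j\big[e^{\pm\beta d_j}\mathbb 1\{\beta|d_j|\le1\}\big]\le e^\pi .$$
Integrate successively and apply Markov's inequality. ∎

**Lemma A.3.** *For $1<\alpha\le2$, we have $\|f(X)-\operatorname{Med}f\|_\alpha\le8n^{1/\alpha}\sigma_\alpha(f)$. The same holds after freezing any arguments of $f$.*

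*Proof.* Let $g$ be $f-\operatorname{Med}f$ clipped to $[-B,B]$, so that $\|D_jg(x)\|_\alpha\le2\sigma_\alpha(f)$. The inequality of von Bahr & Esseen (1965) states that $\mathbb E|\sum_jd_j|^\alpha\le2\sum_j\mathbb E|d_j|^\alpha$. With Lemma A.2(i), it gives $\|g-\mathbb Eg\|_\alpha\le4n^{1/\alpha}\sigma_\alpha(f)$. Zero is a median of $g(X)$, so $|\mathbb Eg|\le\mathbb E|g|\le\mathbb E|g-\mathbb Eg|$. Let $B\to\infty$. ∎

### A.2. Proof of Theorem 3.1

Mark $I\in\mathcal I_j$ when $Z_I\in A_j\cup E_j$. For $I\in\mathcal I_{j-1}$, let $B$ and $B'$ count the children whose observations lie in $A_j$ and $E_j$, respectively. Then
$$(M(I)-k_j)_+\le(B-k_j)_++B'\le\binom B{k_j+1}+B' .$$
Given $Z_I$, the variable $B$ is binomial with $r_j$ trials and success probability at most $\pi_j$. Thus
$$\mathbb E\binom B{k_j+1}\le\frac{(r_j\pi_j)^{k_j+1}}{(k_j+1)!},\qquad\mathbb EB'=r_jP^j(E_j).$$
Every clean $n$-tuple has $f(Z_I)\in[a,b]$. By (2) and Markov's inequality,
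$$\mathbb P(\hat f\notin[a,b])\le2\,\mathbb E[1-V(\mathcal G)].$$
Lemma A.1 completes the proof. ∎

### A.3. Proof of Theorem 3.2

Put $\kappa=\lceil L\rceil\le2L$ and $A=16\sum_{s\ge1}s^3e^{-s/20}$. Choose $c$ so small that $8ecA^2\le e^{-7}$, and that $L\le cn$ implies $\log(n/L)\ge2$ and $m\le n$.

**Step 1: clipping.** Let $g$ be $(f-\operatorname{Med}f)/t$ clipped to $[-1,1]$, with increments $d_j$. Writing $u=|D_jf(x)|/t$, we have $|D_jg(x)|\le\min\{u,2\}$. Hence
$$H(\kappa D_jg(x))\le\min\{\kappa^2u^2,2\kappa u,4\kappa\}\le4\kappa\psi(u),\qquad(D_jg(x))^2\le4\psi(u).$$
By (1) and Lemma A.2(i),
$$\mathbb E_jH(\kappa d_j)\le4c\kappa/n,\qquad\operatorname{Var}g\le4c.\tag{3}$$
Zero is a median of $g(X)$, so $|\mathbb Eg|\le2\sqrt c\le1/4$.

**Step 2: the price of trimming.** For $s\ge1$, let
$$J_s=\{j\le n:Ne^{-s}<r_j\le Ne^{1-s}\},$$
and ignore empty $J_s$. On $J_s$ we have $k_j=\kappa s^2$. Every $s$ that occurs is at most $1+\log(2n/L)\le2\log(n/L)$. Therefore $r_j>m\ge20k_j$ for all $j$. Consequently
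$$\log\frac{r_j}{r_j-2k_j}\le\frac{20}9\cdot\frac{k_j}{r_j},\qquad\sum_{j\in J_s}\frac1{r_j}\le1+\frac1{20}.$$
Since $\sum_{i\le s}i^2\le s^2(s+2)/3$, it follows that
$$\log\rho_j\le\tfrac79\kappa s^2(s+2)\le\kappa s^2(0.8s+2),\qquad j\in J_s.\tag{4}$$

**Step 3: large increments.** Put $\beta_s=A\kappa e^{s/20}$, and let $A_j=\{\beta_s|d_j|>1\}$ for $j\in J_s$. By (3),
$$\mathbb E_jH(\beta_sd_j)\le\pi_j:=4cA^2e^{s/10}\kappa/n .$$
Both $r_j$ and $|J_s|$ are at most $2ne^{1-s}$. The choice of $c$ gives
$$\max\{r_j,|J_s|\}\,\pi_j\le\kappa e^{-7-0.9s}.\tag{5}$$
Using $q!\ge(q/e)^q$, (4) and (5), we obtain
$$\rho_j\frac{(r_j\pi_j)^{k_j+1}}{(k_j+1)!}\le\rho_j\,e^{-\kappa s^2(6+0.9s)}\le e^{-4\kappa s^2}.$$

**Step 4: small increments.** Put $t_s=8\kappa s^3/\beta_s$, so that $\sum_st_s\le1/2$. If $j$ is the last index of $J_s$, let
$$E_j=\Big\{\Big|\sum_{i\in J_s}d_i\Big|>t_s,\ \max_{i\in J_s}\beta_s|d_i|\le1\Big\}.$$
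Let all other $E_j$ be empty. By Lemma A.2(ii), (4) and (5),
$$\rho_jP^j(E_j)\le2\exp\big(\kappa s^2(0.8s+3-8s)\big)\le2e^{-4\kappa s^2}.$$

**Step 5: conclusion.** Outside all $A_j$ and $E_j$, we have $|g|\le1/4+1/2<1$, and hence $|f-\operatorname{Med}f|\le t$. Theorem 3.1 bounds the failure probability by
$$2\sum_{s\ge1}(1.05+2)e^{-4\kappa s^2}\le7e^{-4L}\le\delta .\qquad∎$$

### A.4. Proof of Corollary 3.3

For (i), use $\psi(u)\le L^{\alpha-1}u^\alpha$ and $\|D_jf(x)\|_\alpha\le2\sigma$. Condition (1) then holds for $t=C\sigma n^{1/\alpha}L^{1-1/\alpha}$. Lemma A.3 allows us to replace the median by the mean.

For (ii), the case $\alpha>2$ has bounded conditional variances, so (1) holds for $t=C_\alpha\sigma\sqrt{nL}$. For $\alpha\le2$, put $a=\sigma/t$. Then
$$\mathbb E\psi(|D_jf(x)|/t)\le\int_0^{1/L}2Lu\min\{1,(a/u)^\alpha\}\,du+\int_{1/L}^1(a/u)^\alpha\,du .$$
Up to a factor $C_\alpha$, the right side is at most

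- $La^2\log(e/(La))$ if $\alpha=2$ and $La\le1$;
- $L^{\alpha-1}a^\alpha$ if $1<\alpha<2$;
- $a\log(eL)$ if $\alpha=1$;
- $a^\alpha$ if $\alpha<1$.

In each case, (1) holds when $t$ is a sufficiently large multiple of $\sigma R$, depending only on $\alpha$. ∎

### A.5. Proof of Theorem 3.4

We may assume $\alpha\le4$. Put $a=\alpha/2-1$, $\eta=a/64$ and $\Lambda=\log(n/L)$. Choose
$$k_0=\Big\lceil\frac{8L}{a\Lambda}\Big\rceil,\quad m=2^{\lceil2/\eta\rceil+2}k_0,\quad s_j=\Big\lfloor\frac{\log(N/r_j)}{\eta\Lambda}\Big\rfloor,\quad k_j=2^{s_j}k_0 .$$
Since $\delta\le1/n$, we have $L\ge\Lambda$, so $m\le C_\alpha L/\Lambda$. Take $c_\alpha$ small enough that $m\le n$, $\eta\Lambda\ge1$ and $2e\Lambda\le e^{a\Lambda/2}$.

As $m\ge L/\Lambda$, we have
$$\sum_j\frac1{r_j}\le\log\frac Nm\le\Lambda+\log(2\Lambda)\le2\Lambda .$$
Thus $s_j\le2/\eta$ and $r_j>4k_j$. The sum of $1/r_j$ over the indices with a given value of $s_j$ is at most $1+\eta\Lambda\le2\eta\Lambda$. Summing a geometric series gives
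$$\log\rho_j\le\sum_{i\le j}\frac{4k_i}{r_i}\le16\eta\Lambda k_j=\frac{a\Lambda k_j}4 .$$
In particular, $\log\rho_n\le B_\alpha L$ for a constant $B_\alpha$.

Let $d_j$ be the increments of $f$, which exist by Lemma A.3. Put $\tau=\sigma\sqrt{n/L}$ and $A_j=\{|d_j|>\tau\}$. By Lemma A.2(i), we may take $\pi_j=(\sigma/\tau)^\alpha=(L/n)e^{-a\Lambda}$. Then
$$\frac{er_j\pi_j}{k_j+1}\le2e\Lambda e^{-a\Lambda}\le e^{-a\Lambda/2},$$
and so
$$\sum_j\frac{\rho_j}{r_j}\frac{(r_j\pi_j)^{k_j+1}}{(k_j+1)!}\le2\Lambda e^{-a\Lambda/2}e^{-a\Lambda k_0/4}\le e^{-2L}.$$

Put $t=(B_\alpha+3)\tau L$ and $E_n=\{|\sum_jd_j|>t,\ \max_j|d_j|\le\tau\}$, with all other $E_j$ empty. Since $\mathbb E_jH(d_j/\tau)\le L/n$, Lemma A.2(ii) gives $\rho_nP^n(E_n)\le2e^{-2L}$. By Theorem 3.1,
$$\mathbb P(|\hat f-\mathbb Ef|>t)\le6e^{-2L}\le\delta .\qquad∎$$

### A.6. Proof of Theorem 3.5

Write $k=\lceil\varepsilon^2L\rceil$. For large $K$, we have $k\le2\varepsilon^2L$ and $4k\le m\le n$. Hence
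$$\rho_n\le e^{4kn/m}\le e^{8\varepsilon L},\qquad\sum_j1/r_j\le1/\varepsilon .$$

Let $d_j$ be the increments of $f$. Put $\beta=\sqrt{2L/(n\sigma^2)}$, $y=\varepsilon^2n/(4L)$, and
$$A_j=\{\beta|d_j|>\varepsilon\}=\{d_j^2/\sigma^2>2y\}.$$
Apply Lemma A.2(i) to the convex function $z\mapsto(z^2/\sigma^2-y)_+$. This shows that we may take $\pi_j=\omega(y)/y$. Since $y\ge\varepsilon^2K/4$, for large $K$ we get
$$\frac{(r_j\pi_j)^{k+1}}{(k+1)!}\le\Big(\frac{8e\,\omega(y)}{\varepsilon^4}\Big)^{k+1}\le e^{-10L}.$$

Let $t=(1+6\varepsilon)\sigma\sqrt{2nL}$ and $E_n=\{|\sum_jd_j|>t,\ \max_j\beta|d_j|\le\varepsilon\}$, with all other $E_j$ empty. For every real $u$,
$$e^u\mathbb 1\{|u|\le\varepsilon\}\le1+u+e^\varepsilon u^2/2 .$$
The argument of Lemma A.2(ii) therefore yields
$$P^n(E_n)\le2\exp(e^\varepsilon L-\beta t)\le2e^{-L-10\varepsilon L}.$$
Theorem 3.1 bounds the failure probability by
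$$2e^{8\varepsilon L}\big(\varepsilon^{-1}e^{-10L}+2e^{-L-10\varepsilon L}\big),$$
which is at most $2e^{-L}=\delta$ for large $K$. ∎

### A.7. Proof of Theorem 3.6

Either $b=n$ or $b\ge N/(6000L)$, which gives the bound on $\ell$. The number of blocks $M=\lfloor N/b\rfloor$ satisfies $M\ge2700L$ and $M\ge N/(2b)\ge1000\ell$. Hence
$$\frac{M-\ell}{450}\ge\ell\log3+3L\ge\log Q+L.\tag{6}$$

**Step 1: a center with small increments.** For a partial assignment $s$, let $\nu_s$ be the law of $f$ when the empty slots are filled with fresh independent blocks. Let $F_s$ be its distribution function, and put
$$\Phi(s)=2\int_{1/4}^{3/4}F_s^{-1}(z)\,dz .$$
For a complete assignment, $\Phi(s)$ is the value of $f$.

Call $s$ *narrow* if $\nu_s(W)\ge0.99$ for some closed interval $W$ of length $2w$. Suppose that $s$ is narrow and has $q\ge1$ empty slots. Extend it to $s'$ by placing a fresh block in a uniformly chosen empty slot. We claim that
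$$\mathbb P\big(|\Phi(s')-\Phi(s)|>20w/\sqrt q\big)\le1/20.\tag{7}$$

Let $\chi$ denote clipping to $[1/4,3/4]$. By Fubini's theorem,
$$\Phi(s')-\Phi(s)=2\int_{\mathbb R}\big(\chi(F_s(y))-\chi(F_{s'}(y))\big)\,dy .$$
Since $\mathbb E\nu_{s'}=\nu_s$, we have $\nu_{s'}(W^c)\le1/4$ except with probability at most $0.04$. On this event the integrand vanishes outside $W$, so
$$|\Phi(s')-\Phi(s)|\le D:=2\int_W|F_{s'}(y)-F_s(y)|\,dy .$$
The centered conditional expectations of $\mathbb 1\{f\le y\}$ given the individual empty slots are orthogonal. Their variances therefore sum to at most $1/4$, and
$$\mathbb E(F_{s'}(y)-F_s(y))^2\le\frac1{4q}.$$
Minkowski's inequality gives $\|D\|_2\le2w/\sqrt q$, so $\mathbb P(D>20w/\sqrt q)\le0.01$. This proves (7).

**Step 2: passing to the data.** Call an extension of $s$ by an unused data block *long* if it changes $\Phi$ by more than $20w/\sqrt q$. Call an incomplete assignment *bad* if it is not narrow, or if more than $1/12$ of its extensions are long.

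Fix an assignment of block indices to slots, and condition on the blocks it uses. If it is narrow, the proportion of long extensions is an average of at least $M-\ell$ independent $[0,1]$-valued variables, one for each unused block. By (7), their mean is at most $1/20$. By Hoeffding's inequality and (6), the assignment is bad with probability at most
$$\gamma+e^{-(M-\ell)/450}\le\gamma+e^{-L}/Q .$$
The trees are independent of the data and have at most $Q$ internal nodes. Hence some node is bad with probability at most $Q\gamma+e^{-L}$.

**Step 3: recursive majority.** Condition on the data. Say that a node *succeeds* if it is a leaf, if it is bad, or if at least two of its children succeed and are reached by extensions that are not long.

By backward induction, a node with any given assignment fails with probability at most $1/12$. Indeed, its three branches are independent, and $3(1/12+1/12)^2=1/12$. With $R=2\lceil L\rceil+1$ trees, a majority of the roots fail with probability at most $2^R12^{-R/2}\le e^{-L}$.

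Suppose that no node is bad. By induction, a successful node $s$ with $q$ empty slots has a value within $20w\sum_{i\le q}i^{-1/2}\le40w\sqrt q$ of $\Phi(s)$. The root is narrow, so $|\Phi(\varnothing)-\operatorname{Med}f|\le2w$. If a majority of the roots succeed, then $|\tilde f-\operatorname{Med}f|\le42w\sqrt\ell$. The total failure probability is at most $2e^{-L}+Q\gamma$. ∎

### A.8. Proof of Theorem 3.7

Let $q$ be the largest power of two with $q^{m+1}\le1/(4\delta)$. Then $q\ge4$. Take $\mathcal X=\mathbb F_q^n$, $h=\sigma q^{1/\alpha}$, and
$$f(x)=h\,\mathbb 1\{x_1,\dots,x_n\text{ are linearly dependent}\}.$$
Let $P_0$ be uniform on $\mathcal X$. For each linear hyperplane $W$, let $P_W$ be uniform on $W$.

Freeze $n-1$ arguments. If they are dependent, $f$ is constant. Otherwise $f/h$ is the indicator that the last argument lies in their span. This event has probability $1/q$ or $1$ under each of our laws. A centered indicator has $\alpha$-th absolute moment at most its variance, so $\sigma_\alpha(f)^\alpha\le h^\alpha/q=\sigma^\alpha$.

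Under $P_W$, we have $f(X)=h$ almost surely. Under $P_0$, dependence has probability at most $\sum_{i\ge1}q^{-i}\le1/3$, so both the mean and the median lie in $[0,h/3]$.

Suppose that, under each of these laws, the error is less than $h/3$ with probability at least $1-\delta$. Put $\phi(z)=\mathbb P(\hat\theta>2h/3\mid Z=z)$. Then $\mathbb E_0\phi\le\delta$ and $\mathbb E_W\phi\ge3/4$.

The space $W$ has at most $q^{n-1}$ hyperplanes. Under $P_W$, the sample therefore fails to span $W$ with probability at most $q^{n-1-N}\le1/4$. The events $\{\operatorname{span}Z=W\}$ are disjoint, and there are at least $q^{n-1}$ of them. On each, $P_0^N=q^{-N}P_W^N$. Thus
$$\mathbb E_0\phi\ge q^{-N}\sum_W\mathbb E_W\big[\phi\,\mathbb 1\{\operatorname{span}Z=W\}\big]\ge\tfrac12q^{-(m+1)}\ge2\delta ,$$
a contradiction. Finally, $2q>(4\delta)^{-1/(m+1)}$ and $3\cdot2^{1/\alpha}\le5$, so $h/3$ is at least the stated radius. ∎

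### A.9. Proof of Theorem 3.8

Choose $\varepsilon\in(0,1/(16K)]$ with $8K\varepsilon\log(8K/\varepsilon)\le1/4$. By scaling, assume $\sigma^2=\varepsilon^2u/n$. The promised radius is then $K\varepsilon u$.

Take $\mathcal X=\{0,1\}$, $B=4K\varepsilon u$, and
$$f(x)=\min\{x_1+\dots+x_n,\ B\}.$$
Note that $B\le n/4$, because $u\le n$. Let $P_0,P_1,P_2$ be the Bernoulli laws with parameters $\sigma^2$, $1$ and $2B/n$. Both $P_0$ and $P_1$ satisfy $\sigma_2(f)\le\sigma$.

Let $\mathcal E$ be the event that $\hat\theta\ge3B/4$. Under $P_0$, we have $\mathbb Ef\le B/4$, so $\mathcal E$ has probability at most $\delta$. Under $P_1$, every evaluation returns $B$. Hence, when all answers are $B$, the event $\mathcal E$ has probability at least $1-\delta\ge3/4$ over the internal randomness. Here we used that $L\ge u$ is large.

Suppose that $Q\le e^{B/4}/4$ or $m\le B/2$. We claim that, under $P_2$, all answers equal $B$ with probability at least $3/4$.

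- In the first case, fix the internal randomness and list the queries made when all answers are $B$. This list does not depend on the data. By the Chernoff bound, each listed query returns a different value with probability at most $e^{-B/4}$.
- In the second case, the sample contains at least $3B/2$ ones, except with probability at most $e^{-B/16}\le1/4$. Every $n$-tuple then contains at least $B$ ones.

Thus $\mathcal E$ has probability at least $1/2$ under $P_2$. The data processing inequality gives
$$\tfrac12\log(1/\delta)-\log2\le\mathrm{KL}(P_2^N\|P_0^N)\le\frac{2BN}n\log\frac{8K}\varepsilon\le\frac L4 .$$
This is false for $L\ge5$. Therefore $Q>e^{B/4}/4$ and $m>B/2$, which proves the theorem for small enough $c_K$. ∎

## B. Proofs of Section 4

### B.1. Proof of Theorem 4.1

We follow Lugosi & Mendelson (2021) in counting large projections uniformly over directions and then combining directional estimates.

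Put $\kappa=\lceil L\rceil$, $\ell=4\kappa\le n$ and $b=\lceil n/\ell\rceil$. Since $2\ell b\le4n$, we can form $2\ell$ independent data blocks $Y_i$ of length $b$. Regard $f$ as a function of $\ell$ slots, and let $g$ be its average over all permutations of the slots. Then $\mathbb Eg=\mathbb Ef$. By Minkowski's inequality, $g$ obeys the same covariance bounds.

Let $d_j$ be the increments of $g$, and put $q=\ell-j+1$. Given the first $j-1$ slots, the centered projections of $g$ on the other $q$ slots are orthogonal and identically distributed. Hence, for every unit vector $u$,
$$\mathbb E_j\|d_j\|_2^2\le S^2/q,\qquad\mathbb E_j\langle u,d_j\rangle^2\le v^2/q .$$

Let $\hat g_u$ be the trimmed median of $\langle u,g\rangle$, computed from the $2\ell$ blocks with all $k_j=\kappa$. Here $\ell<r_j\le2\ell$, so $\rho_j\le2^\ell=16^\kappa$.

Put $A=1536e^2$ and $\tau_j=A(S/\sqrt\ell+v)/\sqrt q$. For $I\in\mathcal I_{j-1}$, define
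$$U(I)=\sup_u\sum_{i\notin I}\min\big\{|\langle u,d_j(Y_I,Y_i)\rangle|/\tau_j,\ 1\big\},$$
where $u$ ranges over a countable dense set of unit vectors. Symmetrization and the contraction principle give
$$\mathbb E[U(I)\mid Y_I]\le\frac{r_jv+2\sqrt{r_j}\,S}{\tau_j\sqrt q}\le\frac{3\ell}A=\frac{12\kappa}A .$$

A supremum $U$ of sums of independent $[0,1]$-valued terms is self-bounding. It therefore satisfies $\mathbb Ee^{\lambda U}\le\exp((e^\lambda-1)\mathbb EU)$ (Boucheron et al., 2013, Theorem 6.12). Applying this conditionally on $Y_I$, with $e^\lambda=A/12$, yields
$$\mathbb P(U(I)>\kappa)\le(12e/A)^\kappa .$$

For a given $u$, mark $(I,i)$ if $|\langle u,d_j(Y_I,Y_i)\rangle|>\tau_j$. Then $M(I)\le U(I)$. By Lemma A.1, the clean family $\mathcal G_u$ satisfies
$$1-V(\mathcal G_u)\le W:=16^\kappa\sum_{j=1}^\ell\operatorname*{avg}_{I\in\mathcal I_{j-1}}\mathbb 1\{U(I)>\kappa\}.$$
The right side does not depend on $u$, and
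$$\mathbb P(W\ge1/2)\le8\kappa\,(192e/A)^\kappa\le e^{-\kappa}\le\delta .$$

When $W<1/2$, (2) gives, simultaneously for all $u$,
$$|\hat g_u-\langle u,\mathbb Ef\rangle|\le\sum_j\tau_j\le2A(S+v\sqrt\ell).$$
Let $\hat\theta$ be the minimizer of least norm of $y\mapsto\sup_u|\hat g_u-\langle u,y\rangle|$. The triangle inequality yields $\|\hat\theta-\mathbb Ef\|_2\le4A(S+v\sqrt\ell)$, and $\ell\le8L$. ∎

### B.2. Proof of Corollary 4.2

Put $a=\lfloor N/(2p)\rfloor$ and $n=ap$, so that $N/4\le n\le N/2$. Let $f$ be the average of $h$ over $a$ disjoint groups of arguments. Then $\mathbb Ef=\mathbb Eh$ and $\sigma_\alpha(f)\le\sigma/a=p\sigma/n$. Apply Corollary 3.3(i), which uses at most $2n\le N$ observations. ∎

### B.3. Proof of Theorem 4.3

Grow the trees of Theorem 3.6 on $4000n$ observations, and run $\mathcal A$ at each of their $Q\le C\delta^{-2}$ leaves. Growing the trees requires no evaluation of the unknown function $f=\mathcal R\circ\mathcal A$.

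This function is $(10\beta\sqrt n,0)$-narrow, and $|\operatorname{Med}f-\mathbb Ef|\le\beta\sqrt n$. Its tree median equals its value at some leaf. Hence, with probability at least $1-\delta$, one of the $Q$ hypotheses has risk at most $\mathbb Ef+C\beta\sqrt{nL}$.

Estimate all $Q$ risks by the median of means on $n$ fresh observations, each at failure level $\delta/Q$. Chebyshev's and Hoeffding's inequalities show that, with probability at least $1-\delta$, all errors are at most
$$Cs\sqrt{\log(Q/\delta)/n}\le C's\sqrt{L/n}.$$
The hypothesis with the smallest estimated risk satisfies the claim. ∎
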